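# EM for the Latent Probit Model Can Need Doubly Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent probit model (LPM) shares a sparse classifier across tasks with different feature spaces, and is fitted by expectation-maximization (EM) with hierarchical Laplacian priors. We prove lower bounds on the number of EM iterations, in exact arithmetic. We construct a two-task dataset of polynomial size, with one latent feature and $D$ target features. With the latent covariance fixed, EM started from a fitted source task and a positive, polynomially small target transform first fits the target labels after $2^{2^{D+O(\log\log D)}}$ iterations. A thresholding M-step needs $O(D^7)$. The delay also occurs in the convex problem that remains when the transforms are known. There we give two randomly sampled tasks and a small starting point for which either task alone needs two iterations, while the pooled tasks need exponentially many. On a further convex example, EM needs doubly exponentially many iterations from every ridge estimate.

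## 1. Introduction

A multitask learner has two costs, the examples it needs and the computation it spends on them. Sharing parameters among tasks is meant to lower the first. The latent probit model of (Han et al., 2012) does this across heterogeneous domains, by generating each task's features from a common latent space through a sparse transform. That paper bounds the error of the shared classifier, derives an EM algorithm, and counts the operations in one iteration. It leaves the number of iterations unbounded.

The algorithm handles its Laplacian priors as in (Figueiredo, 2003), so each M-step is a step of iteratively reweighted least squares (IRLS) without smoothing. A coefficient that reaches zero stays there. The work in (Straszak & Vishnoi, 2016) uses this to show that IRLS for basis pursuit can fail from a specially chosen starting point. The analysis in (Figueiredo et al., 2007) argues that, in penalized regression, an exact zero occurs with probability zero. Convergence rates are known for smoothed variants (Daubechies et al., 2010; Beck, 2015; Kümmerle et al., 2021). For EM in linear latent models, (Petersen et al., 2005) identifies a slowdown when the noise variance is small. Exponential lower bounds are known in clustering, for $k$-means (Vattani, 2011) and for gradient EM on overparameterized mixtures (Xu et al., 2024).

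In this paper, we ask how good an iteration bound for the LPM could be, and show that in general it cannot be better than doubly exponential. The results differ from the earlier ones in several respects. First, they hold on open sets of starting points, with polynomially bounded data, and do not rely on any coefficient reaching zero. Secondly, in the main example EM eventually succeeds, and we determine the second exponent of its running time up to a lower-order term. The third difference is that sharing a classifier can itself cause the delay. Finally, in the convex case the delay survives any choice of initial scale. To our knowledge, no superpolynomial lower bound of this kind was known even for the convex iteration.

The cause is that a small coefficient is multiplied, at each step, by a factor proportional to its gradient. Suppose that this gradient is proportional to a second small coefficient. If the second needs $T$ steps to grow back from $e^{-T}$, the first meanwhile falls to about $e^{-T^2/2}$. Each link in a chain of coefficients therefore squares the waiting time.

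Our chains are modeled on the worst-case quadratic of (Nesterov, 2004). Delays that compound along a chain have been used for nonconvex gradient descent (Du et al., 2017), for softmax policy gradient (Li et al., 2023), and for learning in potential games (Panageas et al., 2023; Anagnostides et al., 2026). The superlinear recursion for waiting times in (Li et al., 2023) is the closest precedent for our argument.

## 2. The Latent Probit Model

An example in task $m$ is generated from a latent vector $\mathbf s\in\mathbb R^{F_0}$ by

$$\mathbf s\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma),\quad \mathbf x\sim\mathcal N(\mathbf F_m\mathbf s,\eta\mathbf I),\quad z\sim\mathcal N(\mathbf w^T\mathbf s,1),\quad y=\operatorname{sign}z. \tag{1}$$

The learner sees $\mathbf x$ and, for labeled examples, $y$. The full model also has offsets in the three means. The data of Theorem 1 are invariant under $(\mathbf x,y)\mapsto(-\mathbf x,-y)$, so offsets started at zero stay at zero, and we omit them.

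With $\mathcal L$ the log-likelihood and $\|\cdot\|_1$ the entrywise norm, the maximum *a posteriori* (MAP) estimate maximizes

$$\ell=\mathcal L-\sqrt\gamma\sum_m\|\mathbf F_m\|_1-\sqrt\lambda\,\|\mathbf w\|_1. \tag{2}$$

Updating $\boldsymbol\Sigma$ is optional in (Han et al., 2012). If it is free, no maximizer has a nonzero transform or classifier, since the map $(\mathbf F_m,\mathbf w,\boldsymbol\Sigma)\mapsto(\mathbf F_m/2,\mathbf w/2,4\boldsymbol\Sigma)$ preserves $\mathcal L$ and halves the penalty. We fix $\boldsymbol\Sigma=\mathbf I$ unless stated otherwise.

An iteration computes the exact posterior moments of $(\mathbf s,z)$ at the current parameters. It then replaces the $k$-th row $\mathbf f_{mk}$ of $\mathbf F_m$, and the classifier, by

$$\mathbf f_{mk}'=\Big(\sum_i\mathbb E[\mathbf s_{mi}\mathbf s_{mi}^T]+\eta\sqrt\gamma\operatorname{diag}(|\mathbf f_{mk}|)^{-1}\Big)^{-1}\sum_i x_{mik}\,\mathbb E[\mathbf s_{mi}], \tag{3a}$$

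$$\mathbf w'=\Big(\sum_{\rm labeled}\mathbb E[\mathbf s\mathbf s^T]+\sqrt\lambda\operatorname{diag}(|\mathbf w|)^{-1}\Big)^{-1}\sum_{\rm labeled}\mathbb E[z\mathbf s]. \tag{3b}$$

Zero entries are held at zero, and a prime on an iterate denotes its next value. When $\boldsymbol\Sigma$ is updated, $\boldsymbol\Sigma'$ is the average of $\mathbb E[\mathbf s\mathbf s^T]$ over all examples.

We use the usual *ascent property*. For fixed $\boldsymbol\Sigma$, the step (3) maximizes a concave quadratic that lies below $\ell$ and equals it at the current point. Thus $\ell$ gains at least as much as the quadratic does, and is at least its current value along the segment to the next iterate.

The error analysis in (Han et al., 2012, Section 3) takes the transforms as known. It collects the vectors $(\mathbf F_m^T\mathbf F_m)^{-1}\mathbf F_m^T\mathbf x$ as the $n_t$ columns of $\boldsymbol\Psi$, assumes responses $\mathbf z=\boldsymbol\Psi^T\mathbf w^*+\mathbf e$ with independent standard normal noise, and studies

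$$\widehat{\mathbf w}=\arg\min_{\mathbf w}\ \tfrac12\|\mathbf z-\boldsymbol\Psi^T\mathbf w\|_2^2+\vartheta\|\mathbf w\|_1. \tag{4}$$

With these features and responses treated as observed, and $\vartheta=\sqrt\lambda$, the update (3b) becomes

$$\mathbf w'=\big(\boldsymbol\Psi\boldsymbol\Psi^T+\vartheta\operatorname{diag}(|\mathbf w|)^{-1}\big)^{-1}\boldsymbol\Psi\mathbf z,\quad\text{so that}\quad w_j'=\frac{|w_j|}{\vartheta}\big[\boldsymbol\Psi(\mathbf z-\boldsymbol\Psi^T\mathbf w')\big]_j. \tag{5}$$

This step never increases the objective in (4).

## 3. Theoretical Analysis of the EM Algorithm

We consider first the complete algorithm (3), and then the convex iteration (5). All proofs are in the Appendix.

### 3.1. Adding a New Domain

Let $F_0=1$ and $\eta=\gamma=\lambda=1$. Put $K=D^3$ and $N=8K^2$. Let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis of $\mathbb R^D$, and let $\mathbf e_{D+1}=\mathbf 0$. The two tasks are as follows.

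1. The source task has one feature and a scalar transform $g$. Its data are $5D$ copies of each of the labeled examples $(x,y)=\pm(2,1)$.

2. The target task has $D$ features and a transform $\mathbf f\in\mathbb R^D$. For $k=1,\dots,D$, its $k$-th labeled pair is
$$(\mathbf x,y)=\pm\big(K(\mathbf e_k-\mathbf e_{k+1}),\,1\big).$$
Its unlabeled examples are $\pm K(\mathbf e_k+\mathbf e_{k+1})$ for $k=1,\dots,D$, two copies each of $\pm K\mathbf e_1$, and enough zero vectors to make $N$ target examples in all.

The target features satisfy $\sum_i\mathbf x_i\mathbf x_i^T=N\mathbf I$. A parameter value *fits the target* if it gives every target label a conditional probability above $\Phi(2)>0.97$, where $\Phi$ is the standard normal distribution function. A start is *warm* if $(g,w)$ is a MAP estimate for the source task alone, with its sign chosen so that $w>0$.

**Theorem 1.** *Let $D$ be sufficiently large, and run EM on these data from any point with $\|\mathbf f\|_\infty\le D^{-30}$.*

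*(a) For $2\le k\le D$ and $t\le2^{2^{k-2}}$, iterate $t$ gives each label in pairs $k,\dots,D$ a probability within $D^{-7}$ of $1/2$. If $\Sigma$ is also updated, starting from $1$, the same holds for $12\le k\le D$ and $t\le2^{(3/2)^{k-12}}$.*

*(b) Let $\Sigma=1$ be fixed. Every MAP estimate fits the target. From a warm start, every iterate that does not fit the target has $|\partial\mathcal L/\partial f_j|>3$ for some $j$.*

*(c) Let $\Sigma=1$ be fixed, let the start be warm, and let every initial $f_j$ be at least $2^{-D}$. Then $\mathbf f$ stays strictly positive, and at most $D^{2^{D+3}}$ iterates fail to fit the target. The first iteration $T$ that fits it satisfies*

$$D-2\le\log_2\log_2T\le D+3+\log_2\log_2D.$$

The theorem has several consequences. Foremost, with $\Sigma$ fixed, fewer than $2+\log_2\log_2t$ labeled pairs have left chance level after $t\ge2$ iterations.

Second, the delay is not caused by a local maximum. A stationary point of (2) has $|\partial\mathcal L/\partial f_j|\le1$ for all $j$, and part (b) says that this condition is violated by a fixed margin throughout the delay. There is no conflict with the rates of (Kunstner et al., 2021), which measure stationarity by a divergence between successive EM iterates.

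Third, monitoring $\ell$ does not reveal the problem. The proof shows that $\ell$ can gain at most $2D$ from a warm start. A rule that stops when the gain in one step falls below $\epsilon\le1$ therefore stops within $2D/\epsilon+1$ iterations, when only $O(\log\log(D/\epsilon))$ pairs have left chance level.

Lastly, the size of the starting point is relative to the units of the data. Multiplying features and transforms by $c$, $\eta$ by $c^2$, and $\gamma$ by $c^{-2}$ only rescales the iterates. With $c=D^{30}$, part (a) covers every start with $\mathbf f\in[-1,1]^D$.

### 3.2. Pooling Two Tasks

The data in Theorem 1 were chosen to make certain correlations cancel exactly. The next result uses random data, generated as in the error analysis of (Han et al., 2012).

**Theorem 2.** *Let $F_0=d$ be even and sufficiently large, and let $\eta=1$. There exist a unit vector $\mathbf w^*$ and invertible transforms $\mathbf F_1,\mathbf F_2$, with at most two nonzeros in each row and column, with the following property. Draw $n\ge d^{16}$ examples per task, with responses $\mathbf z=\boldsymbol\Psi^T\mathbf w^*+\mathbf e$. Set $\vartheta=4n_td^{-4}$, where $n_t$ is the number of examples used. With probability $1-O(e^{-d})$, for every start with $d^{-7}/2\le|w_j|\le d^{-7}$ for all $j$:*

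*(a) on either task alone, the iterates (5) satisfy $\|\mathbf w^{(t)}-\mathbf w^*\|_2\le1/d$ for all $t\ge2$;*

*(b) on the pooled tasks, $\|\widehat{\mathbf w}-\mathbf w^*\|_2\le1/d$, but $\|\mathbf w^{(t)}-\mathbf w^*\|_2\ge1/2$ for all $t\le e^{d/60}$.*

This is a computational form of negative transfer. The tasks share their classifier exactly, and the pooled estimator is accurate. Each task correlates the recovered latent features in disjoint pairs, but the two pairings together form a path, along which the delays compound.

### 3.3. Other Starting Points

Theorems 1 and 2 require a small start. In the convex problem this restriction can be removed. Let $D\ge2$ and $E=D+1$. For $\mathbf v=(v_0,\dots,v_D)$, with $v_{D+1}=0$, define

$$J(\mathbf v)=\frac12\Big(E^2-\frac{v_0}{E}-v_1\Big)^2+\frac12\sum_{j=1}^D(v_j-v_{j+1})^2+\|\mathbf v\|_1. \tag{6}$$

The function $J(\mathbf v)+E^{20}J(E^{-20}\widetilde{\mathbf v})$ of $\mathbf w=(\mathbf v,\widetilde{\mathbf v})$ is an instance of (4) with $F_0=2D+2$ and $\vartheta=1$. Its design is square and invertible, and its data are ratios of polynomially bounded integers.

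**Theorem 3.** *On this instance, start (5) from the ridge estimate with any positive ridge parameter, or from any vector whose entries are nonzero and have magnitudes within a factor $E^3$ of one another. Then the iterates converge to $\widehat{\mathbf w}$, but*

$$\|\mathbf w^{(t)}-\widehat{\mathbf w}\|_\infty\ge\tfrac12\qquad\text{for }1\le t<2^{2^{D-2}}.$$

A start with i.i.d. centered normal entries, of any positive variance, meets the hypothesis with probability $1-O(1/D)$.

## 4. Parameter Estimation by Thresholding

The delay in Theorem 1 comes from treating the scale variables of the Laplacian priors as missing data. One can instead treat only $(\mathbf s,z)$ as missing and keep the $\ell_1$ penalties in the M-step. This is standard in sparse factor analysis (Choi et al., 2010; Ročková & George, 2016).

For the data of Section 3.1, write $c_k=\sum_ix_{ik}\mathbb E[s_i]$ and $\Gamma=\sum_i\mathbb E[s_i^2]$, with sums over the target task. The two updates of the target transform are

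$$f_k'=\frac{|f_k|\,c_k}{1+\Gamma|f_k|}\quad\text{(reweighting)},\qquad f_k'=\frac{\operatorname{sign}(c_k)(|c_k|-1)_+}{\Gamma}\quad\text{(thresholding)}. \tag{7}$$

They have the same cost per iteration.

**Proposition 1.** *Let $D$ be sufficiently large and $\Sigma=1$ be fixed. From a warm start with $\|\mathbf f\|_\infty\le D^{-30}$, at most $16D^7$ iterates of EM with thresholding fail to fit the target.*

## 5. A Small Example

The effect is already severe in low dimension. Take the single objective (6) with $D=7$, so that there are eight coefficients, and start (5) with all of them equal to $8^{-6}\approx4\times10^{-6}$. The proofs of Lemma 1 and Theorem 3 show that $v_k\le1/64$ at every iteration $t<H_k$, with $H_k$ given in Table 1.

*Table 1.* Proved lower bounds on the waiting times, computed from $H_1=3$ and $H_{k+1}=3+H_k(H_k-1)/2$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
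| Optimal $v_k$ | 28 | 21 | 15 | 10 | 6 | 3 | 1 |
| $H_k$ | 3 | 6 | 18 | 156 | 12,093 | 73,114,281 | $>2\times10^{15}$ |

The same proofs give $0<v_5<10^{-21000}$ at iteration 183. The exact iterates thus leave the range of double precision, although the optimal value of this coefficient is 6.

## 6. Conclusions

We have shown that the EM algorithm for the LPM can need doubly exponentially many iterations on data that a thresholding M-step fits in polynomially many. In the convex classifier update, pooling two tasks can raise the iteration count from two to exponential, and ridge initialization does not prevent a doubly exponential delay.

These are constructed examples, and they do not describe the benchmark data of (Han et al., 2012). The lower bound for the complete algorithm assumes a small initial target transform. The matching upper bound concerns our example only; we do not prove a doubly exponential upper bound for all datasets.

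## Appendix

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Lemma 1.** *Let $P>1$ and $\theta_0(t)=1$. For $1\le k\le D$, let $\theta_k(t)\ge0$ and $\theta_k(0)\le P^{-3}$.*

*(a) If $\theta_k(t+1)\le P\,\theta_k(t)\min\{1,\theta_{k-1}(t)\}$ for all $k\ge1$ and $t\ge0$, then $\theta_k(t)\le1/P$ for $k\ge2$ and $t\le2^{2^{k-2}}$.*

*(b) If that recursion holds with $P^{t+1}$ in place of $P$, and $\theta_1(t)\ge\dots\ge\theta_D(t)$, then $\theta_k(t)\le1/P$ for $k\ge12$ and $t\le2^{(3/2)^{k-12}}$.*

*Proof.* Put $\beta_k=-\log_P\theta_k$, allowing the value $+\infty$.

(a) The hypothesis reads

$$\beta_k(t+1)\ge\beta_k(t)+\beta_{k-1}(t)_+-1.$$

Define $H_k$ as in Table 1, and put $t_k=\sum_{j<k}H_j$. We claim that $\beta_k\ge1$ on $[0,t_k]$ and $\beta_k(t_k)\ge H_k$. This is true for $k=1$.

If it is true for $k$, then $\beta_k(t_k+i)\ge H_k-i\ge1$ for $0\le i<H_k$. Hence $\beta_{k+1}$ is nondecreasing on $[0,t_{k+1}]$, and

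$$\beta_{k+1}(t_{k+1})\ge3+\sum_{i=0}^{H_k-1}(H_k-i-1)=H_{k+1}.$$

This proves the claim, and shows that $\beta_k(t)\ge1$ for $t\le H_k-1$. The numbers $G_k=(H_k-1)/2$ satisfy $G_2\ge2$ and $G_{k+1}\ge G_k^2$. Therefore $H_k-1\ge2^{2^{k-2}}$.

(b) Now $\beta_k(t+1)\ge\beta_k(t)+\beta_{k-1}(t)_+-(t+1)$. Say that $k$ *lasts until* $T$ if $\beta_k(t)\ge t+1$ on $[0,T]$ and $\beta_k(t)\ge T^2$ on $[T/2,T]$.

Induction on $t$ gives $\beta_k(t)\ge2^t+t+2$ whenever $k\ge t+1$. In particular $\beta_{12}(11)\ge2048$. Since $\beta_{12}$ loses at most $32^2$ between times 11 and 32, index 12 lasts until $2^5$.

Suppose that $k$ lasts until $T=2^j$, with $j\ge5$. On $[0,T]$, the sequence $\beta_{k+1}$ is nondecreasing and at least $\beta_k$. Moreover

$$\beta_{k+1}(T)\ge(T/2)(T^2-T)\ge T^3/4.$$

Put $\bar j=\lfloor(3j-3)/2\rfloor$ and $\bar T=2^{\bar j}$. Then $\bar T\ge2T$ and $\bar T^2\le T^3/8$. On $[T,\bar T]$ one has $\beta_{k+1}\ge T^3/4-\bar T^2\ge\bar T^2$, so $k+1$ lasts until $\bar T$. The result follows from $\bar j-4\ge\frac32(j-4)$. □

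**Proof of Theorem 1**

Let $h=\Phi'/\Phi$. We use the standard facts that $h>0$, $h(0)<1$ and $-1<h'<0$. Write

$$q=1+\|\mathbf f\|_2^2,\qquad a=\frac{w}{\sqrt{q(q+w^2)}},\qquad u_k=aK(f_k-f_{k+1}),$$

with $f_{D+1}=0$. Note that $a^2\le1/q$.

For $\Sigma=1$, Gaussian conditioning gives $s\mid\mathbf x\sim\mathcal N(\mathbf f^T\mathbf x/q,1/q)$ and

$$p(y\mid\mathbf x)=\Phi(ya\mathbf f^T\mathbf x),\qquad \mathbb E[s\mid\mathbf x,y]=\frac{\mathbf f^T\mathbf x}{q}+ya\,h(ya\mathbf f^T\mathbf x), \tag{8}$$

with $\operatorname{Var}(s\mid\mathbf x,y)\le1$. Each label in pair $k$ thus has probability $\Phi(u_k)$. Summing the posterior means against the target data yields

$$c_k=\frac Nqf_k+2aK\big(h(u_k)-h(u_{k-1})\big), \tag{9}$$

where $h(u_0)$ is read as $0$.

*Part (a).* Put $\theta_k=\max_{j\ge k}|f_j|$ for $k\ge1$, and $\theta_0=1$. Both $|f_j|/q$ and $|af_j|$ are at most $\min\{1,|f_j|\}$. Since $h$ is 1-Lipschitz, (9) gives, for $k\ge2$,

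$$|c_k|\le(N+8K^2)\min\{1,\theta_{k-1}\}=2N\min\{1,\theta_{k-1}\}. \tag{10}$$

The bound also holds for $k=1$, because $|c_1|\le N+2K(1+2K)\le2N$. By (7), $|f_k'|\le|f_k||c_k|$. Lemma 1(a) therefore applies with $P=D^{10}$. When $\theta_k\le1/P$, every $j\ge k$ has $|u_j|\le2D^{-7}$, and hence $|\Phi(u_j)-\frac12|\le D^{-7}$.

If $\Sigma$ is updated, use the normalized variables $\sqrt\Sigma\,(\mathbf f,g,w)$ and $s/\sqrt\Sigma$. Equations (8)–(10) hold in these variables, and the product $|f_k||c_k|$ is unchanged by the normalization.

Every example in either task has $\|\mathbf x\|_2\le\sqrt2K$. By (8), its normalized latent variable has second moment at most $1+(1+\frac32\|\mathbf x\|_2)^2\le(4K)^2$. The variance at iterate $t$ thus satisfies $\sqrt{\Sigma^{(t)}}\le(4K)^t$. Consequently the normalized $\theta_k$ obey the recursion of Lemma 1 with factor

$$2N\sqrt{\Sigma^{(t+1)}}\le(4K)^{t+3}\le P^{t+1}.$$

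Lemma 1(b) completes part (a).

*Part (b).* Up to a constant, $\ell=\ell_1(g,w)+\ell_2(\mathbf f,w)$. Here $\ell_1$ is the source log-likelihood minus $|g|+|w|$, and

$$\ell_2=-\frac N2\Big(\ln q-1+\frac1q\Big)+2\sum_{k=1}^D\ln\big(2\Phi(u_k)\big)-\|\mathbf f\|_1\ \le\ 2D\ln2. \tag{11}$$

Let $\ell_1^*=\max\ell_1$ and $\mathcal S=\{\ell\ge\ell_1^*-1\}$. The set $\mathcal S$ contains every MAP estimate. It contains the warm start, where $\ell_2=o(1)$, and hence all later iterates. The values of $\ell$ on $\mathcal S$ differ by at most $2D\ln2+1\le2D$.

We first show that $|w|>1/4$ on $\mathcal S$. With $q_1=1+g^2$, the log-likelihood of one source example is, up to a constant,

$$-\frac12\ln q_1-\frac2{q_1}+\ln\Big(2\Phi\Big(\frac{2gw}{\sqrt{q_1(q_1+w^2)}}\Big)\Big).$$

The first two terms have their largest sum at $q_1=4$. If $|w|\le1/4$, the last term is at most $\ln(2\Phi(1/4))<0.2$. At $(g,w)=(\sqrt3,2)$ it exceeds $\ln(2\Phi(1))>0.5$, and the penalty is below 4. There are $10D$ source examples, so $|w|\le1/4$ implies $\ell_1\le\ell_1^*-3D+4$. By (11), such a point lies outside $\mathcal S$.

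Next, $\ell_2\ge-1$ on $\mathcal S$, so

$$\frac N2\Big(\ln q-1+\frac1q\Big)-2\sum_k\ln\Phi(u_k)\le2D. \tag{12}$$

Both contributions on the left are nonnegative. The function $\ln q-1+1/q$ is increasing for $q\ge1$, and is at least $(q-1)^2/8$ on $[1,2]$. It follows that $\|\mathbf f\|_2\le CD^{-5/4}$, and then that $|a|\ge1/5$.

Differentiating the likelihood terms of (11) gives

$$\frac{\partial\mathcal L}{\partial f_k}=2aK\big(h(u_k)-h(u_{k-1})\big)-\nu f_k, \tag{13}$$

$$\nu=\frac{N(q-1)}{q^2}+2\Big(\frac1q+\frac1{q+w^2}\Big)\sum_ju_jh(u_j).$$

One has $|u|h(u)\le C(1-\ln\Phi(u))$ for all $u$. Indeed, the left side is bounded for $u\ge0$, while $h(u)\le1+|u|$ and $-\ln\Phi(u)\ge u^2/2$ for $u<0$. Together with (12), this gives

$$|\nu|\le CD^{7/2},\qquad|\nu|\,\|\mathbf f\|_1\le CD^{11/4}.$$

Fisher's identity states that $\partial\mathcal L/\partial f_k=c_k-\Gamma f_k$. Comparing it with (9) and (13), and using continuity at $\mathbf f=\mathbf 0$, shows that $\Gamma=N/q+\nu\le2N$ on $\mathcal S$.

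If $u_k\le2$, summing (13) over the first $k$ coordinates gives

$$\Big|\sum_{j\le k}\frac{\partial\mathcal L}{\partial f_j}\Big|\ge\frac25h(2)D^3-CD^{11/4}>3D.$$

Thus, everywhere on $\mathcal S$,

$$u_k\le2\quad\Longrightarrow\quad|\partial\mathcal L/\partial f_j|>3\ \text{ for some }j\le k. \tag{14}$$

This proves the claim about iterates. At a MAP estimate all these derivatives are at most 1 in magnitude, so every $u_k$ exceeds 2.

*Part (c).* By the ascent property, the segments joining successive iterates lie in $\mathcal S$. Hence $w$ stays positive and $a\ge1/5$.

Suppose that $\mathbf f>0$. Then $h(u_k)\ge h(0)-aKf_k$, and for $k\ge2$ also $h(u_{k-1})\le h(aKf_{k-1})+aKf_k$. Substitute these into (9), and use $4a^2K^2\le N/q$ and $h(0)-h(u)\ge c\min\{1,u\}$ for $u\ge0$. The result is

$$c_1\ge cK,\qquad c_k\ge cK\min\{1,Kf_{k-1}\}\quad(k\ge2). \tag{15}$$

In particular $\mathbf f$ stays positive.

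Put $\delta=1/(2N)$. By (7) and $\Gamma\le2N$,

$$f_k'\ge\tfrac12c_k\min\{f_k,\delta\}.$$

Let $n_k$ be the least nonnegative integer with $f_k\ge2^{-n_k}\delta$, and put $n_0=0$. Initially $n_k\le D$. Since $K^2\delta=1/16$, (15) implies

$$n_k'\le n_k+n_{k-1}+C\ \text{ always},\qquad n_k'\le(n_k-1)_+\ \text{ if }c_k\ge4. \tag{16}$$

Let $\mathcal B_0$ be the set of iterations at which some $j$ has $f_j\ge\delta$ and $|\partial\mathcal L/\partial f_j|>3$. The quadratic maximized by the M-step is separable. At such an iteration, its $j$-th coordinate alone contributes a gain of

$$\frac{(\partial\mathcal L/\partial f_j-1)^2}{2(\Gamma+1/f_j)}\ge\frac1{2N}.$$

Hence $|\mathcal B_0|\le4DN$.

Let $\mathcal B_k$ consist of $\mathcal B_0$ and the iterations at which $n_j>0$ for some $j\le k$. Outside $\mathcal B_k$, (14) gives $u_1,\dots,u_k>2$. For $k<D$, (15) then gives $c_{k+1}\ge4$.

Put $X_0=4DN$ and $X_{k+1}=3X_k^2$. We claim that $|\mathcal B_k|$ and $\sup_tn_k$ are both at most $X_k$. This holds for $k=0$. Given the claim for $k$, (16) shows that $n_{k+1}$ can increase only at iterations in $\mathcal B_k$. Its initial value plus all its increases is therefore at most

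$$D+X_k(X_k+C)\le2X_k^2.$$

Each iteration in $\mathcal B_{k+1}\setminus\mathcal B_k$ lowers $n_{k+1}$ by at least one. So $|\mathcal B_{k+1}|\le X_k+2X_k^2\le X_{k+1}$, proving the claim.

Every iterate outside $\mathcal B_D$ fits the target, and

$$|\mathcal B_D|\le(3X_0)^{2^D}=(96D^7)^{2^D}\le D^{2^{D+3}}.$$

The lower bound on $T$ is part (a) with $k=D$. □

**Proof of Proposition 1**

The thresholding step also maximizes a minorant of $\ell$ that is tight at the current point, so its iterates lie in $\mathcal S$. As a function of a proposed value $v$ for $f_j$, this minorant is $c_jv-\Gamma v^2/2-|v|$ plus terms not involving $v$. Maximizing it gains at least $(|\partial\mathcal L/\partial f_j|-1)_+^2/(2\Gamma)$.

By (14), the gain is at least $1/N$ whenever the iterate does not fit the target. The total gain is at most $2D$, so there are at most $2DN=16D^7$ such iterates. □

**Proof of Theorem 2**

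Put $\sigma=\sinh(1/d)$ and

$$\mathbf B=\begin{pmatrix}\cosh(1/d)&-1\\-1&\cosh(1/d)\end{pmatrix}.$$

Define the $d\times d$ block diagonal matrices

$$\mathbf A_1=\operatorname{diag}(\mathbf B,\dots,\mathbf B),\qquad\mathbf A_2=\operatorname{diag}(\sigma,\mathbf B,\dots,\mathbf B,\sigma).$$

Their eigenvalues lie in $[1/(2d^2),5/2]$. Set $\mathbf F_m=(4d^2\mathbf A_m-\mathbf I)^{-1/2}$, which has the same block structure. The columns of $\boldsymbol\Psi$ from task $m$ are then centered normal with covariance $\mathbf I+\mathbf F_m^{-2}=4d^2\mathbf A_m$.

Let $\mathbf w^*$ be the positive unit vector with $w_j^*\propto e^{-j/d}$. Its entries lie between $d^{-1/2}/e$ and $e\,d^{-1/2}$. Direct multiplication shows that $(\mathbf A_m\mathbf w^*)_j=-\sigma w_j^*$ if $j$ is the second index of a block $\mathbf B$, and $+\sigma w_j^*$ otherwise. Thus $\mathbf A=(\mathbf A_1+\mathbf A_2)/2$ is tridiagonal, has absolute row sums at most 3, and satisfies

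$$\mathbf A\mathbf w^*=\sigma w_1^*\mathbf e_1. \tag{17}$$

For either task, or for the pooled data, put $\widehat{\mathbf A}=\boldsymbol\Psi\boldsymbol\Psi^T/(4d^2n_t)$ and $\boldsymbol\xi=\boldsymbol\Psi\mathbf e/(4d^2n_t)$. The sample second-moment matrix of $n\ge d$ standard normal vectors in $\mathbb R^d$ is within $C\sqrt{d/n}$ of $\mathbf I$ in operator norm, with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Also, given $\boldsymbol\Psi$, the vector $\boldsymbol\xi$ is centered normal with covariance $\widehat{\mathbf A}/(4d^2n_t)$. So with probability $1-O(e^{-d})$, all three problems satisfy

$$\|\widehat{\mathbf A}-\mathbb E\widehat{\mathbf A}\|+\|\boldsymbol\xi\|_2\le Cd^{-15/2},\qquad\frac1{4d^2}\mathbf I\preceq\widehat{\mathbf A}\preceq3\mathbf I.$$

We work on this event. Up to a positive factor and a constant, the objective in (4) is

$$Q(\mathbf w)=\tfrac12(\mathbf w-\mathbf w^*)^T\widehat{\mathbf A}(\mathbf w-\mathbf w^*)-\boldsymbol\xi^T(\mathbf w-\mathbf w^*)+d^{-6}\|\mathbf w\|_1.$$

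With $\mathbf W=d^{-6}\operatorname{diag}(|\mathbf w|)^{-1}$ and $\mathbf b=\widehat{\mathbf A}\mathbf w^*+\boldsymbol\xi$, the update (5) reads

$$\mathbf w'=(\widehat{\mathbf A}+\mathbf W)^{-1}\mathbf b,\qquad w_j'=d^6|w_j|\,(\mathbf b-\widehat{\mathbf A}\mathbf w')_j. \tag{18}$$

*Part (a).* For a single task, $\|\mathbf b\|_2\le2/d$ and every $|b_j|\ge d^{-3/2}/3$. At the start $\mathbf W\succeq d\,\mathbf I$, so $\|\mathbf w^{(1)}\|_2\le2d^{-2}$. The second formula in (18) then gives

$$|w_j^{(1)}|\ge\frac1{2d}\Big(\frac13d^{-3/2}-6d^{-2}\Big)\ge\frac18d^{-5/2}.$$

Whenever $\min_j|w_j|\ge d^{-5/2}/8$, the first formula gives

$$\|\mathbf w'-\mathbf w^*\|_2=\|(\widehat{\mathbf A}+\mathbf W)^{-1}(\boldsymbol\xi-\mathbf W\mathbf w^*)\|_2\le Cd^{-3/2}\le1/d.$$

The new iterate again satisfies $\min_j|w_j'|\ge d^{-5/2}/8$, so (a) follows by induction.

*Part (b).* The optimality condition for $Q$ gives

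$$\|\widehat{\mathbf w}-\mathbf w^*\|_2\le4d^2\big(\|\boldsymbol\xi\|_2+d^{-6}\sqrt d\big)\le1/d.$$

By (17), $\mathbf w^{*T}\mathbf A\mathbf w^*\le Cd^{-2}$, and so $Q(\mathbf w^{(0)})\le Cd^{-2}$. Since $Q$ never increases and $\widehat{\mathbf A}\succeq\mathbf I/(4d^2)$, all iterates have $\|\mathbf w-\mathbf w^*\|_2\le C$.

Put $\theta_k=d^7\max_{j\ge k}|w_j|$. The last bound and (18) give $\theta_k\le d^8$ and $\theta_k'\le d^7\theta_k$. For $j\ge2$, (17) gives the sharper estimate

$$|(\mathbf b-\widehat{\mathbf A}\mathbf w')_j|\le3\max_{i\ge j-1}|w_i'|+d^{-7}.$$

Hence, for $k\ge2$,

$$\theta_k'\le\theta_k\,\frac{3\theta_{k-1}'+1}{d}\le d^{-1/2}\,\theta_k\max\{1,\theta_{k-1}'\}. \tag{19}$$

Let $S_k$ be the supremum of the times $t$ such that $\theta_k\le1$ throughout $[0,t]$. Then $0\le S_1\le S_2\le\cdots$. We may assume that the $S_k$ with $k\le d/2$ are finite.

Apply (19) at time $S_k$, successively to the indices $k+1,\dots,k+16$. Since $\theta_k'\le d^8$, this gives $\theta_{k+16}'\le1$. Thus $S_{k+16}\ge S_k+1$, and so $S_{225}\ge14$.

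Equation (19) also gives $\theta_{k+1}(S_k)\le d^{-S_k/2}$. After that time $\theta_{k+1}$ grows by a factor of at most $d^7$ per step. Therefore, for $k\ge225$,

$$S_{k+1}\ge S_k+\lfloor S_k/14\rfloor\ge\tfrac{29}{28}S_k.$$

It follows that $S_{d/2}\ge e^{d/60}$ for large $d$. Up to that time $|w_j|\le d^{-7}$ for all $j>d/2$, whereas

$$\sum_{j>d/2}(w_j^*)^2=\frac1{e+1}>\frac14.$$

This proves (b). □

**Proof of Theorem 3**

The vectors $\mathbf v$ and $E^{-20}\widetilde{\mathbf v}$ evolve separately, each by the iteration (5) for $J$. We first analyze that iteration. Put

$$u=E^2-v_0/E,\qquad p_0=u-v_1,\qquad p_j=v_j-v_{j+1}\quad(1\le j\le D).$$

The point with $p_j=E-j$ for $0\le j\le D$ has positive entries and satisfies the optimality conditions $p_0=E$ and $p_{j-1}-p_j=1$. It is the unique minimizer of $J$, and its last entry is $v_D=1$.

Suppose that all entries of $\mathbf v$ are nonzero. The update (5) reads

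$$v_0'=|v_0|\,p_0'/E,\qquad p_{j-1}'=p_j'+v_j'/|v_j|\quad(1\le j\le D).$$

Working backward from $p_D'=v_D'$ shows that $u'$ and all the $p_j'$ and $v_j'$ have the sign of $v_D'$. This sign is positive, because $u'+v_0'/E=E^2$. Hence

$$0<p_D'<\dots<p_0',\qquad0<v_D'<\dots<v_1'<u'<E^2,\qquad0<v_0'<E^3.$$

In particular no entry ever vanishes. For $j\ge1$ we obtain $v_j'\le|v_j|p_{j-1}'\le E^2|v_j|$. For $j\ge2$ we also obtain

$$v_j'\le|v_j|\,v_{j-1}'\le E^2|v_j|\min\{1,|v_{j-1}|\}.$$

Thus Lemma 1(a), with $P=E^2$ and $\theta_j=|v_j|$ for $j\ge1$, applies from any time at which $|v_1|,\dots,|v_D|\le E^{-6}$. This condition holds after one step if $|v_0|\ge E^{11}$, since

$$u'=\sum_{j=0}^Dp_j'\le Ep_0'=\frac{E^2v_0'}{|v_0|}\le\frac{E^5}{|v_0|}.$$

Now let the initial magnitudes of $\mathbf w$ lie in $[W,E^3W]$. If $W\ge E^{11}$, the lemma applies to $\mathbf v$ from time 1. Otherwise every entry of $E^{-20}\widetilde{\mathbf v}$ has magnitude at most $E^{-6}$, and the lemma applies to that vector from time 0. In either case, for $1\le t\le2^{2^{D-2}}$, the last entry of one of the two vectors is at most $E^{-2}$, while its optimal value is 1. The ridge estimate with parameter $\rho>0$ is the first iterate from the constant vector with entries $1/\rho$, so the stated bound covers it too.

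It remains to prove convergence. Each step lowers the objective by at least $\frac12\|\boldsymbol\Psi^T(\mathbf w'-\mathbf w)\|_2^2$. The iterates are therefore bounded, and their successive differences tend to zero. The update extends continuously to vectors with zero entries, so every limit point is a fixed point.

A fixed point is the unique minimizer of the objective among vectors supported on its own support. There are thus finitely many fixed points, and the iterates converge to one of them. If it were not $\widehat{\mathbf w}$, one of its zero coordinates would have $|[\boldsymbol\Psi(\mathbf z-\boldsymbol\Psi^T\mathbf w)]_j|>1$. By (5), the positive sequence $w_j^{(t)}$ would then be eventually increasing, and could not tend to zero. □
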